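# The Sharp Step Size for Distributed Online Gradient Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the step size of online gradient tracking can be before its horizon-free dynamic regret bound fails. Zhang, Ravier, Zavlanos and Tarokh state a sufficient step size that is linear in the spectral gap $1-\sigma_W$, but their proof supports only a quadratic one. We show that the linear law is true and find its best constant. For $L_g$-smooth convex local losses with a strongly convex sum, the bound holds whenever $\alpha L_g\le\frac{1024}{593}(1-\sigma_W)$, regardless of the network size and the condition number. With any larger constant, the algorithm can cycle on a ring. Quadratic losses are not the worst case, since their constant is $2$. If the gradient path-length is measured only at the optimizers, the linear law is false, and we give the exact threshold, which behaves as $4(1-\sigma_W)^2$.

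## I. INTRODUCTION

In distributed online optimization, a network of agents follows the minimizer of a sum of changing private losses. Performance is measured by the dynamic regret, which compares each decision with the minimizer at that time. The step size limits how quickly the agents can react, so it is useful to know how large it may be.

For smooth, strongly convex losses, a single agent can bound its dynamic regret by the path-length of the minimizers [3]. Early distributed bounds also grew with the horizon [4]. Zhang, Ravier, Zavlanos and Tarokh [1] removed this growth by adapting the gradient tracking method of [5], at the price of a second regularity, the gradient path-length. For $n$ agents with a common step size $\alpha$, their theorem is stated under the condition

$$\alpha L_g<\frac{1-\sigma_W^2}{1-\sigma_W^2+2\sigma_W}\cdot\frac{1}{1+nL_g/\mu}.\tag{1}$$

Here $\sigma_W$ is the mixing rate, $L_g$ is the local smoothness constant and $\mu$ is the strong convexity constant of the sum.

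Condition (1) is linear in $1-\sigma_W$. However, solving the inequality from which it is derived gives the numerator $(1-\sigma_W)^2$ in place of $1-\sigma_W^2$. The argument cannot simply be tightened: it never uses convexity of the local losses, and without it (1) is insufficient (Section IV). The companion paper [2], which measures the gradient path-length only at the optimizers, requires a quadratic step size. Which order is correct, and does the answer depend on the path-length used?

To our knowledge, later work leaves this open. The method of [6] uses a growing number of communications per time step, and [7] certifies parameters numerically. Offline, positive semidefinite weights allow network-independent step sizes [8], [9], so the difficulty lies in the negative eigenvalues. The analysis in [10] covers the same update and separates the two ends of the spectrum, but its step size is still quadratic in the gap when the negative end dominates. An effect of negative eigenvalues on stochastic gradient tracking is shown in [11]. Closest to our work, Tian, Chai and Xu [12] find the exact worst-case rates of the related methods DIGing and Aug-DGM. For those methods quadratic losses are extremal, and the step size must be $O((1-\sigma_W)^2/L_g)$.

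The update in [1] behaves differently. As $\sigma_W\to1$, we obtain the following worst-case thresholds for $\alpha L_g$.

| Losses | Gradient path-length | Threshold |
|---|---|---|
| Quadratic, fixed Hessians | either | $(2+o(1))(1-\sigma_W)$ |
| Convex | sup-norm, as in [1] | $(\frac{1024}{593}+o(1))(1-\sigma_W)$ |
| Convex | at the optimizers, as in [2] | $(4+o(1))(1-\sigma_W)^2$ |

The second row is our main result. Its sufficient condition holds for every $\sigma_W$ with no error term, and it proves the theorem of [1] in the range (1). It also gives the sharp constant for linear convergence of the offline method.

Our sufficient conditions use Zames–Falb multipliers [13], [14] and the continuation argument of [15]. Such tools were applied to optimization in [16] and to distributed methods in [17]. Our counterexamples build on the roots-of-unity cycles of [18] and on the principle that the absence of a multiplier yields a destabilizing nonlinearity [19], [20]. The new ingredients are one explicit multiplier that serves the whole spectrum, and a matching cycle that couples its two ends.

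Section II gives the setting and Section III proves the results. Section IV contains examples, and Section V concludes.

## II. Review and Preliminaries

At time $t$, agent $i$ holds a decision $x_{i,t}\in\mathbb R^d$ and a loss $f_{i,t}$. The dimension $d$ is arbitrary. Let $f_t=\sum_i f_{i,t}$ have minimizer $x_t^*$, and write $\mathbf x_t^*=\mathbf 1\otimes x_t^*$. We stack the decisions in $x_t$ and the local gradients in $g_t(x_t)$. The dynamic regret is

$$R_T^d=\frac1n\sum_{i=1}^n\sum_{t=0}^T\big(f_t(x_{i,t})-f_t(x_t^*)\big).$$

The optimizer path-length is $\mathcal P_T=\sum_{t<T}\|x^*_{t+1}-x_t^*\|$. The gradient path-lengths of [1] and [2] are, respectively,

$$\mathcal V_T=\sum_{t<T}\sup_x\|g_{t+1}(x)-g_t(x)\|,\qquad \mathcal V_T^*=\sum_{t<T}\|g_{t+1}(\mathbf x_t^*)-g_t(\mathbf x_t^*)\|.$$

The following assumptions are in force throughout Section III.

**Assumption II.1.** Every $f_{i,t}$ is convex and has an $L_g$-Lipschitz gradient.

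**Assumption II.2.** Every $f_t$ is $\mu$-strongly convex, with $\mu>0$.

**Assumption II.3.** The weight matrix $W$ is symmetric and doubly stochastic, and $\sigma_W=\|W-\Pi\|<1$, where $\Pi=\frac1n\mathbf 1\mathbf 1^T$.

Both $W$ and $\Pi$ act blockwise on stacked vectors. We also set

$$\beta_W=\max\{0,-\lambda_{\min}(W)\}\le\sigma_W.$$

We omit the global Lipschitz assumption of [1], which is incompatible with strong convexity on $\mathbb R^d$. As in [2], bounded increments of the path-lengths will take its place.

We use one result without proof. It is the interpolation theorem of Taylor, Hendrickx and Glineur [21], with all function values equal.

**Lemma II.4.** Let $\ell>0$, and let finitely many pairs of vectors $(X_t,U_t)$ satisfy

$$\langle U_t,X_s-X_t\rangle+\tfrac1{2\ell}\|U_s-U_t\|^2\le0\quad\text{for all }s,t.$$

Then some convex, $\ell$-smooth function $\Phi$ satisfies $\nabla\Phi(X_t)=U_t$ for all $t$.

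## III. Algorithm and Performance Analysis

**Algorithm 1** (online gradient tracking [1]). Given $x_0$, set $y_0=g_0(x_0)$ and iterate

$$x_{t+1}=W(x_t-\alpha y_t),\qquad y_{t+1}=Wy_t+g_{t+1}(x_{t+1})-g_t(x_t).$$

Write $\ell=\alpha L_g$ and $C_0=\|x_0-\mathbf x_0^*\|+\|y_0-\Pi y_0\|$. The two bounds under study are

$$\sum_{t=0}^T\|x_t-\mathbf x_t^*\|\le C\,(C_0+\mathcal P_T+\mathcal V_T),\tag{B}$$

$$\sum_{t=0}^T\|x_t-\mathbf x_t^*\|\le C\,(C_0+\mathcal P_T+\mathcal V^*_T).\tag{B*}$$

Here and below, $C$ denotes constants that depend only on $W,\alpha,L_g,\mu$. Lemma III.2 converts these bounds into regret bounds.

Define $e_t=x_t-\mathbf x_t^*$, $u_t=\alpha(g_t(x_t)-g_t(\mathbf x_t^*))$ and $w_t=\alpha y_t-u_t$. By induction $\Pi y_t=\Pi g_t(x_t)$, so $\Pi w_t=0$. The state $\xi_t=(e_t,w_t)$ obeys

$$e_{t+1}=W(e_t-u_t-w_t)+\delta_t',\qquad w_{t+1}=Ww_t-(I-W)u_t+\delta_t'',\tag{2}$$

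where $\delta_t'=\mathbf x_t^*-\mathbf x_{t+1}^*$ and $\delta_t''=\alpha(g_{t+1}(\mathbf x^*_{t+1})-g_t(\mathbf x_t^*))$. Note that $\Pi\delta_t''=0$ and $w_0=\alpha g_0(\mathbf x_0^*)$. Adding fixed linear terms with zero sum to the losses therefore realizes any $w_0\in\ker\Pi$, without changing $f_t$ or the path-lengths.

Fix $\nu\in(0,\alpha\mu/n]$ so small that (2) is stable when $u_t=\nu e_t$. This is possible because its characteristic roots are then $1-\nu$ and the roots of $(z-\lambda)^2+\nu\lambda(z-1)$, for the eigenvalues $\lambda\ne1$ of $W$.

Let $\mathcal F$ be the class of convex, $\ell$-smooth functions $F$ on $\mathbb R^{nd}$ with $F(0)=0$, $\nabla F(0)=0$, and $\langle\nabla F(v),v\rangle\ge\nu\|v\|^2$ whenever $v=\Pi v$. This class is convex and contains $\frac\nu2\|\cdot\|^2$. By our assumptions, $u_t=\nabla F_t(e_t)$ with $F_t\in\mathcal F$.

On the eigenspace of $W$ with eigenvalue $\lambda$, the transfer function of (2) from $u$ to $-e$ is $G_\lambda$, where

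$$G_\lambda(z)=\frac{\lambda(z-1)}{(z-\lambda)^2},\qquad Q_\lambda(z):=\frac1\ell+G_\lambda(z).$$

We call $M(z)$ a *certificate* if, for some $\eta>0$,

$$\operatorname{Re}[M(z)Q_\lambda(z)]\ge\eta$$

for every eigenvalue $\lambda$ of $W$ and every $z\neq1$ on the unit circle. We first show that certificates yield regret bounds.

**Lemma III.1.** Consider (2) with $u_t=\nabla F_t(e_t)$, $F_t\in\mathcal F$, and arbitrary disturbances $\delta_t=(\delta_t',\delta_t'')$, where $\Pi w_0=\Pi\delta_t''=0$. Suppose that either

1. $M=1$ is a certificate, or
2. $M=\theta+1-z^{-2}$ is a certificate for some $\theta>0$, and $F_t$ does not depend on $t$.

Then there is a constant $\Lambda$, independent of the $F_t$, such that for all $N$,

$$\sum_{t=0}^N\|\xi_t\|^2\le\Lambda^2\Big(\|\xi_0\|^2+\sum_{t<N}\|\delta_t\|^2\Big).\tag{3}$$

*Proof.* Extend all sequences by zero to negative times, except that $\delta_{-1}=\xi_0$. Suppose first that $\delta$ and $\xi$ are square summable. Norms without a time index are $\ell^2$ norms, and hats denote $z$-transforms.

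Let $v_t=e_t-u_t/\ell$. Cocoercivity gives $\langle u_t,v_t\rangle\ge0$. In case 2 we also have

$$F(e_{t-2})\ge F(e_t)+\langle u_t,e_{t-2}-e_t\rangle+\tfrac1{2\ell}\|u_{t-2}-u_t\|^2.$$

Summing over $t$ gives $\sum_t\langle u_t,v_t-v_{t-2}\rangle\ge0$. In both cases, Parseval's identity yields

$$\int_{|z|=1}\operatorname{Re}[\hat u^*M\hat v]\ge0.\tag{4}$$

On an eigenspace with $\lambda\ne1$, the factor $(z-\lambda)^{-1}$ is bounded, so $\hat v=-Q_\lambda\hat u+O(\|\hat\delta\|)$. On the consensus space, $\hat e=-G_1(\hat u-\hat\delta')$. Thus on every eigenspace there are $u',v'$ within $C\|\hat\delta\|$ of $\hat u,\hat v$ with $v'=-Q_\lambda u'$. They satisfy $\operatorname{Re}[u'^*Mv']\le-\eta\|u'\|^2$. Since $M$ is bounded, comparison with (4) gives

$$\|u\|^2\le C\|\delta\|\,(\|u\|+\|e\|+\|\delta\|).$$

By (2), $\|w\|+\|e-\Pi e\|\le C(\|u\|+\|\delta\|)$. The definition of $\mathcal F$ gives

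$$\nu\|\Pi e_t\|\le\|\nabla F_t(\Pi e_t)\|\le\|u_t\|+\ell\|e_t-\Pi e_t\|.$$

These three inequalities imply $\|\xi\|\le\Lambda\|\delta\|$.

It remains to remove the summability assumption. For $\tau\in[0,1]$, let $F_t^\tau=(1-\tau)\frac\nu2\|\cdot\|^2+\tau F_t\in\mathcal F$. Call $\tau$ good if square summable disturbances always produce square summable solutions. The value $0$ is good by the choice of $\nu$. For good $\tau$, setting $\delta_t=0$ for $t\ge N$ proves (3).

A solution for $\tau'$ solves the system for $\tau$ with an extra disturbance of norm at most $6\ell|\tau-\tau'|\,\|\xi_t\|$. If $\tau$ is good and $6\ell|\tau-\tau'|\Lambda\le\frac12$, then (3) bounds the norm of every truncation of this solution by $2\Lambda\|\delta\|$. So $\tau'$ is good. Finitely many such steps reach $\tau=1$. ∎

**Lemma III.2.** If $M=1$ is a certificate, then (B\*) holds. If $M=\theta+1-z^{-2}$ is a certificate with $\theta>0$, then (B) holds. If, in addition, the summands of the path-lengths are uniformly bounded, then $R_T^d$ satisfies the same bound, with a constant that also depends on their supremum and on $C_0$.

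*Proof.* Let $\rho_t$ be the sum of the $t$-th summands of the two relevant path-lengths. Then $\|\delta_t\|\le C\rho_t$ and $\|\xi_0\|\le CC_0$.

Fix an integer $N\ge4\Lambda^4$ and a window $[s,s+N]$. In the second case $\sup_e\|\nabla F_{t+1}(e)-\nabla F_t(e)\|\le C\rho_t$, so we replace $F_t$ by $F_s$ on the window and move the difference into the disturbance. In both cases Lemma III.1 applies on the window, with a disturbance of norm $\Delta\le C\sum_{t=s}^{s+N-1}\rho_t$.

Starting (3) at time $t$ gives $\|\xi_{s+N}\|^2\le\Lambda^2(\|\xi_t\|^2+\Delta^2)$. Averaging over $s\le t<s+N$ and using (3) again, we obtain

$$\|\xi_{s+N}\|\le\tfrac12\|\xi_s\|+C\Delta.$$

We iterate this inequality and use (3) on the first window. This gives

$$\|\xi_t\|\le C\,2^{-t/N}C_0+C\sum_{r<t}2^{-(t-r)/N}\rho_r.$$

Summing over $t$ proves (B\*) or (B). If the $\rho_t$ are bounded, so are the $\|e_t\|$. The regret bound then follows from $R_T^d\le\frac{L_g}2\sum_{t\le T}\|e_t\|^2$. ∎

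Next we construct certificates. For $z=e^{\mathrm i\varphi}$, put

$$k=1-\lambda,\qquad\omega^2=|z-1|^2=2-2\cos\varphi,\qquad D=|z-\lambda|^2=k^2+\lambda\omega^2.$$

Direct calculation gives

$$\operatorname{Re}G_\lambda=\frac{\lambda\omega^2(4k-k^2-\omega^2)}{2D^2},\qquad \operatorname{Im}G_\lambda=\frac{\lambda(k^2-\omega^2)\sin\varphi}{D^2}.\tag{5}$$

**Lemma III.3.** For $\lambda\in[0,1]$ we have $\operatorname{Re}G_\lambda\ge-\frac12$ on the unit circle. For $b\in(0,1)$,

$$\min_{|z|=1}\operatorname{Re}G_{-b}=-\frac{b(3-b)^2}{8(1+b)(1-b)^2}.$$

Consequently $M=1$ is a certificate if $\ell<\ell^*(\beta_W)$, where $\ell^*(0)=2$ and

$$\ell^*(\beta)=\min\Big\{2,\ \frac{8(1+\beta)(1-\beta)^2}{\beta(3-\beta)^2}\Big\}.$$

*Proof.* For $\lambda\in[0,1]$ we have $0\le\lambda\omega^2\le D$. Also $\omega^2+k^2-4k\le D$, because $\omega^2\le4$. The first claim follows from (5).

For $\lambda=-b$, set $D_1=(1+b)^2$ and $D_2=(1+b)(1-b)^2$. Then (5) becomes

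$$\operatorname{Re}G_{-b}=\frac1{2b}\Big(1-\frac{D_1}D\Big)\Big(1-\frac{D_2}D\Big).$$

The range $[(1-b)^2,(1+b)^2]$ of $D$ contains $[D_2,D_1]$. The minimum is therefore $-(D_1-D_2)^2/(8bD_1D_2)$, which is the stated value. Its magnitude increases with $b$, which gives the last claim. ∎

**Lemma III.4.** If $\beta_W>\frac12$ and $\ell\le\frac{1024}{593}(1-\beta_W)$, then $M=\theta+1-z^{-2}$ is a certificate for $\theta=\ell/(4-2\ell)$.

*Proof.* The hypotheses give $\ell<\frac78$. By (5),

$$\operatorname{Re}[MQ_\lambda]=(\theta+2\sin^2\varphi)\operatorname{Re}Q_\lambda-Z,\qquad Z=\frac{2\lambda(k^2-\omega^2)\sin^2\varphi\cos\varphi}{D^2}.\tag{6}$$

*Nonnegative eigenvalues.* Lemma III.3 gives $\operatorname{Re}Q_\lambda\ge\frac1\ell-\frac12\ge\frac12$, and $\theta(\frac1\ell-\frac12)=\frac14$. Hence

$$\operatorname{Re}[MQ_\lambda]\ge\tfrac14+\sin^2\varphi-Z.$$

We distinguish three cases.

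- If $\cos\varphi<0$, then $D^2\ge(1+2\lambda|\cos\varphi|)^2\ge8\lambda|\cos\varphi|$, so $Z\le\sin^2\varphi$.
- If $\cos\varphi\ge0$, and either $k\le\omega$ or $\sin\varphi=0$, then $Z\le0$.
- Otherwise, put $v=\lambda\omega^2$. Then $Z\le2v(k^2-v)/(k^2+v)^2\le\frac14$, where the last step is $(k^2-3v)^2\ge0$.

So (6) is always positive. For $\lambda<1$ it is continuous on the circle, hence bounded away from zero. For $\lambda=1$ the third case does not occur, and (6) is at least $\frac14$.

*Negative eigenvalues.* Let $\lambda=-b$ with $0<b\le\beta_W$. Substituting $b\omega^2=(1+b)^2-D$ in (5) and (6) gives

$$\operatorname{Re}[(1-z^{-2})Q_{-b}]=\frac{2\sin^2\varphi}b\Big[1+\frac b\ell-\frac{2+b}D+\frac{(1+b)^2(1-b)}{D^2}\Big].$$

Since $4k-k^2\le4$ and $\omega^2(4-\omega^2)=4\sin^2\varphi$, we also have

$$\operatorname{Re}Q_{-b}\ge\frac1\ell-\frac{2b\sin^2\varphi}{D^2}.$$

This settles the case $\sin\varphi=0$. Otherwise we use $1\ge\sin^2\varphi/D$ in the term $\theta/\ell$ and obtain

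$$\operatorname{Re}[MQ_{-b}]\ge\frac{2\sin^2\varphi}b\Big[1+\frac b\ell-\frac{2+b-b\theta/(2\ell)}D+\frac{(1+b)^2(1-b)-\theta b^2}{D^2}\Big].\tag{7}$$

The bracket is a quadratic in $1/D$. As $\theta\ge\ell/4$, it is positive provided that

$$\Gamma:=4\Big(1+\frac b\ell\Big)\big((1+b)^2(1-b)-\theta b^2\big)-\Big(2+\frac{7b}8\Big)^2>0.$$

We have $(1-b)/\ell\ge\frac{593}{1024}$. From $\ell<\frac78$ and $\ell<\frac74(1-b)$ we get

$$4\Big(1+\frac b\ell\Big)\theta=b+\frac{\ell(2+b)}{2-\ell}\le b+5(1-b).$$

Therefore

$$\begin{aligned}\Gamma&\ge4(1+b)^2(1-b)+\tfrac{593}{256}b(1+b)^2-b^2(5-4b)-\big(2+\tfrac{7b}8\big)^2\\&=\frac{b(1-b)(721-593b)}{256}>0.\end{aligned}$$

Continuity again gives a positive lower bound on the circle. ∎

To show that the constant is optimal, we first give a criterion for the existence of a cycle.

**Lemma III.5.** Let $W$ be circulant and $N\ge2$. Suppose that there are finitely many weights $a_r>0$, $N$-th roots of unity $z_r$, and eigenvalues $\lambda_r\ne1$ of $W$ such that

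$$\sum_ra_r\operatorname{Re}\big[(1-z_r^{-j})Q_{\lambda_r}(z_r)\big]<0,\qquad j=1,\dots,N-1.\tag{8}$$

Then there are time-invariant, strongly convex, $L_g$-smooth local losses and a point $x_0$ for which Algorithm 1 is periodic and $R_T^d$ grows linearly.

*Proof.* We use one complex coordinate for each $r$, and identify $\mathbb C$ with $\mathbb R^2$. Define

$$(U_t)_r=\sqrt{a_r}\,z_r^t,\qquad (Y_t)_r=\frac{z_r-1}{z_r-\lambda_r}(U_t)_r,\qquad (X_t)_r=-G_{\lambda_r}(z_r)(U_t)_r.$$

The left side of (8) equals $\langle U_t,X_{t-j}-X_t\rangle+\frac1{2\ell}\|U_{t-j}-U_t\|^2$. In particular, $\|X_t\|$ is a positive constant.

These finitely many inequalities are strict. They therefore persist when $U_t$ and $\ell$ are replaced by $U_t-\nu_0X_t$ and $\ell-\nu_0$, for small $\nu_0>0$. Apply Lemma II.4 and add $\frac{\nu_0}2\|\cdot\|^2$. This gives a strongly convex, $\ell$-smooth $\Phi$ with $\nabla\Phi(X_t)=U_t$.

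Since $W$ is circulant, $\lambda_r$ has an eigenvector $(\chi_r^i)_{i=1}^n$, where $\chi_r\ne1$ is an $n$-th root of unity. The isometries $\Omega_i=\operatorname{diag}(\chi_r^i)$ sum to zero. Set

$$\alpha f_i(x)=\Phi(\Omega_i^{-1}x)+\langle\Omega_i(Y_0-U_0),x\rangle.$$

Then $\sum_i\nabla f_i(0)=0$, so the minimizer is $0$. Moreover, $\alpha\nabla f_i(\Omega_iX_t)=\Omega_i(U_t+Y_0-U_0)$. Coordinate by coordinate, $x_{i,t}=\Omega_iX_t$ and $\alpha y_{i,t}=\Omega_iY_t$ satisfy both updates and the initialization of Algorithm 1. Every agent stays at a fixed positive distance from the minimizer, so the regret grows linearly. ∎

The *ring* is the network in which each agent gives weight $\frac12$ to each of its two neighbors on a cycle. Its eigenvalues are $\cos(2\pi m/n)$. For odd $n$, we have $\sigma_W=\beta_W=\cos(\pi/n)$.

**Lemma III.6.** Let $c>\frac{1024}{593}$. For all sufficiently large odd $n$, the hypothesis of Lemma III.5 holds on the ring whenever $\ell\ge c(1-\sigma_W)$.

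*Proof.* Increasing $\ell$ preserves (8). We may thus take $\ell=c(1-\sigma_W)$, with $c$ as close to $\frac{1024}{593}$ as we wish. Put $\varepsilon=\sqrt\ell$, which is of order $1/n$. We satisfy (8) with two continuous bands of frequencies and then discretize.

*Parameters.* Let

$$p(s)=\frac2{s^2}-1,\qquad q(s)=\frac4{cs^3}-\frac1s,\qquad s_0=\frac{\sqrt{23}}4.$$

Then $p(s_0)=\frac9{23}$ and $s_0^2p(s_0)=\frac9{16}$. The quantity

$$s_0q(s_0)-\frac{p(s_0)}8=\frac{64}{23c}-\frac{193}{184}$$

equals $\frac9{16}$ at $c=\frac{1024}{593}$, and so lies in $(0,\frac9{16})$ for our $c$.

Let $s$ be uniform on $[s_0-h,s_0+h]$. Choose $A$ slightly below $\frac9{23}$, and then $h>0$ small, so that $p>0$ on this interval and

$$\Big|\mathbb E[sq]-\frac A8\Big|<\mathbb E[s^2p],\qquad A\Big(1+\frac{2h}{(1-h)^2}\Big)<\mathbb E[p].\tag{9}$$

Let $\zeta$ have density $2(1-\zeta)/(1-h)^2$ on $[h,1]$. Since $\int_0^1(1-\zeta)\cos(\tau\zeta)\,d\zeta\ge0$,

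$$\mathbb E[1-\cos\tau\zeta]\le1+\frac{2h}{(1-h)^2}\quad\text{for all real }\tau.\tag{10}$$

*The fast band.* Take $z=-e^{\mathrm i\varepsilon s}$ and $\lambda=-\sigma_W$. Then $k=2-\varepsilon^2/c$, and both $4-\omega^2$ and $D$ equal $\varepsilon^2s^2+O(\varepsilon^4)$. By (5),

$$-\ell Q_\lambda(z)=p_\varepsilon(s)+\mathrm i\varepsilon q_\varepsilon(s),$$

where the real functions $p_\varepsilon,q_\varepsilon$ converge uniformly to $p,q$ as $\varepsilon\to0$.

*The slow band.* Take $z=e^{\mathrm i\varphi}$ with $\varphi=\varepsilon^{3/2}\zeta$. Choose the eigenvalue for which $k$ is nearest to $\sqrt3\varphi$. The available values of $k$ in this range have spacing $O(\sqrt\varphi/n)=o(\varphi)$, so $k/\varphi\to\sqrt3$ uniformly. By (5), $\ell\operatorname{Re}G_\lambda=O(\sqrt\varepsilon)$ and $\operatorname{Im}G_\lambda=(1+o(1))/(8\varphi)$. Hence

$$-\ell Q_\lambda(z)=-\tilde p_\varepsilon(\zeta)-\mathrm i\frac{\varepsilon^2}{8\varphi}\tilde q_\varepsilon(\zeta),$$

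where the real functions $\tilde p_\varepsilon,\tilde q_\varepsilon$ converge uniformly to $1$.

*Positivity.* Give the two bands total weights $1$ and $A$. The integral of $-\ell\operatorname{Re}[(1-z^{-j})Q_\lambda]$ is

$$\begin{aligned}S(j)={}&\mathbb E\big[p_\varepsilon\,(1-(-1)^j\cos j\varepsilon s)-(-1)^j\varepsilon q_\varepsilon\sin j\varepsilon s\big]\\&+A\,\mathbb E\Big[-\tilde p_\varepsilon\,(1-\cos j\varphi)+\varepsilon^2\tilde q_\varepsilon\frac{\sin j\varphi}{8\varphi}\Big].\end{aligned}$$

We claim that for small $\varepsilon$, $S(j)>0$ for every integer $j\ne0$. If not, there is a sequence of pairs $(\varepsilon,j)$ with $\varepsilon\to0$ and $S(j)\le0$. Pass to a subsequence on which $j$ has fixed parity and $j\varepsilon\to\tau\in[-\infty,\infty]$.

- Suppose that $\tau=0$ and $j$ is even. Then
$$\frac{S(j)}{\varepsilon^2j^2}=\frac12\mathbb E[s^2p]-\frac1j\Big(\mathbb E[sq]-\frac A8\Big)+o(1).$$
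This is eventually positive, by (9) and $|j|\ge2$.
- Suppose that $\tau$ is finite, and either $\tau\ne0$ or $j$ is odd. The slow band contributes $O(j^2\varepsilon^3+|j|\varepsilon^2)=o(1)$. Thus $S(j)\to\mathbb E[p\,(1-(-1)^j\cos\tau s)]>0$.
- Suppose that $\tau$ is infinite. The fast band's contribution tends to $\mathbb E[p]$ by the Riemann–Lebesgue lemma. Since $\varepsilon^2/\varphi\to0$, inequalities (9) and (10) give $\liminf S(j)>0$.

Each case is a contradiction, which proves the claim.

*Discretization.* Fix a small $\varepsilon$. We can write

$$S(j)=\operatorname{Re}\int_0^{2\pi}(1-e^{-\mathrm ij\varphi})\Psi(\varphi)\,d\varphi,$$

where $\Psi$ is $-\ell Q_\lambda$ times a nonnegative density. The function $\Psi$ is piecewise smooth and has finite total variation $V$. By (9), $\operatorname{Re}\int\Psi=\mathbb E[p_\varepsilon]-A\,\mathbb E[\tilde p_\varepsilon]>0$.

Let $S_N(j)$ be the Riemann sum at the points $\varphi_r=2\pi r/N$. For $1\le|j|\le N/2$, summation by parts gives

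$$\Big|\frac{2\pi}N\sum_re^{-\mathrm ij\varphi_r}\Psi(\varphi_r)\Big|\le\frac{2\pi V}{N|1-e^{2\pi\mathrm ij/N}|}\le\frac{\pi V}{2|j|}.$$

So there is a $J$ such that $S_N(j)>0$ for all large $N$ and all $J<|j|\le N/2$. For the finitely many $0<|j|\le J$, we have $S_N(j)\to S(j)>0$. Since $S_N$ has period $N$, condition (8) holds for large $N$. ∎

We can now state the main result.

**Theorem III.7.** Bound (B), and the corresponding regret bound of Lemma III.2, hold whenever

$$0<\alpha L_g\le\frac{1024}{593}(1-\beta_W).$$

This range contains $0<\alpha L_g\le\frac{1024}{593}(1-\sigma_W)$, and hence the range (1).

The constant is optimal. For every $c>\frac{1024}{593}$, every sufficiently large odd ring and every $\alpha L_g\ge c(1-\sigma_W)$, there is an instance with $\mathcal P_T=\mathcal V_T=0$ on which $R_T^d$ grows linearly.

*Proof.* For $\beta_W>\frac12$, combine Lemmas III.2 and III.4. For $0<\beta\le\frac12$,

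$$\frac{8(1-\beta^2)}{\beta(3-\beta)^2}\ge\frac{48}{25}>\frac{1024}{593}.$$

So if $\beta_W\le\frac12$, then $\ell<\ell^*(\beta_W)$. Lemmas III.2 and III.3 give (B\*), which implies (B).

The right side of (1) is at most $(1-\sigma_W)/2$, because $\mu\le nL_g$ and $1+\sigma_W\le1-\sigma_W^2+2\sigma_W$. Optimality follows from Lemmas III.5 and III.6. ∎

**Remark III.8.** The value $\frac{1024}{593}\approx1.727$ depends on both ends of the spectrum. For two agents with eigenvalues $1$ and $-\sigma$, the limiting constant as $\sigma\to1$ is $\frac{16}9\approx1.778$.

For sufficiency, the eigenvalue $1$ admits every $\theta>0$ when $\ell\le1$, by the first two cases in the proof of Lemma III.4. Taking $\theta$ small in (7) then certifies every such $\ell$ below $4(1+\sigma)(1-\sigma^2)/(\sigma(5+4\sigma))$. For necessity, the proof of Lemma III.6 with $A=0$ and $s_0^2=\frac32$ gives cycles for $c>\frac{16}9$.

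The smaller path-length of [2] requires a much smaller step size.

**Theorem III.9.** Bound (B\*) holds if $0<\alpha L_g<\ell^*(\beta_W)$. Conversely, let $\beta\in[0,1)$ and $\alpha L_g>\ell^*(\beta)$. Then there is a two-agent instance in $\mathbb R^2$, with $\sigma_W=\beta_W=\beta$ and $\mathcal P_T=\mathcal V_T^*=0$, on which $R_T^d$ grows exponentially.

*Proof.* Sufficiency follows from Lemmas III.2 and III.3. For the converse, let $W$ have eigenvalues $1$ and $-\beta$. If $\ell>2$, the average of the iterates diverges for the losses $\frac{L_g}2\|x\|^2$.

Otherwise, Lemma III.3 and continuity give a point $z$ with $|z|>1$ and $\operatorname{Re}G_{-\beta}(z)<-1/\ell$. Equivalently, $h=-1/G_{-\beta}(z)$ satisfies $|h-\frac\ell2|<\frac\ell2$. On $\mathbb C=\mathbb R^2$, define

$$H_tv=\tfrac\ell2v+\big(h-\tfrac\ell2\big)(z/\bar z)^t\,\bar v.$$

This real-linear map is symmetric, its eigenvalues are $\frac\ell2\pm|h-\frac\ell2|\in(0,\ell)$, and $H_tz^t=hz^t$.

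Give both agents the loss $\frac1{2\alpha}\langle x,H_tx\rangle$, plus fixed linear terms with zero sum. Then $\mathcal P_T=\mathcal V_T^*=0$, and (2) has the solution

$$e_t=(z^t,-z^t),\qquad u_t=he_t,\qquad w_t=-\frac{1+\beta}{z+\beta}\,u_t.$$

Choose the linear terms to realize this $w_0$. By strong convexity, the regret grows exponentially. ∎

Finally, we show that an analysis of quadratic losses cannot detect the threshold of Theorem III.7.

**Theorem III.10.** Let $\beta_W\ge\frac45$, and let each $f_{i,t}$ be quadratic with a time-invariant Hessian $H_i$. If $0<\alpha L_g<(1-\beta_W^2)/\beta_W$, then (B\*) holds, with a constant that may also depend on the $H_i$. If $\alpha L_g>(1-\beta_W^2)/\beta_W$, the iterates can diverge on time-invariant quadratic losses.

*Proof.* System (2) is now linear and time-invariant, with $u=\alpha He$ and $H=\operatorname{diag}(H_i)$. It is stable at $\alpha H=\nu I$, and the segment from there to the given $\alpha H$ preserves $0\preceq\alpha H\preceq\ell I$ and $\sum_iH_i\succ0$. It therefore suffices to exclude eigenvalues with $|z|=1$ under these two conditions.

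Let $(e,w)$ be an eigenvector. If $z=1$, then (2) gives $\Pi u=0$ and $e=\Pi e$. Since $\sum_iH_i\succ0$, this forces $e=0$ and then $w=0$, a contradiction.

If $z\ne1$, then $u\ne0$, and $u^*e$ is real and at least $\|u\|^2/\ell$. So some convex combination of the numbers $G_\lambda(z)$ is real and at most $-1/\ell$. Note that $-1/\ell<-\beta_W/(1-\beta_W^2)<-2$. This excludes $z=-1$, since $G_\lambda(-1)\ge-\frac12$. For $z\ne\pm1$, (5) gives

$$\operatorname{Re}G_\lambda+\frac{\omega^2}{2\sin\varphi}\operatorname{Im}G_\lambda=\frac{\lambda\omega^2(2k-\omega^2)}{D^2}.$$

For $\lambda\ge0$ the right side is at least $-2$, because $\lambda\omega^2\le D$ and $\omega^2-2k\le2D$. For $\lambda<0$ it is at least $-\beta_W/(1-\beta_W^2)$, by the identity

$$D^2=(1-\lambda^2)\,\omega^2(2k-\omega^2)+(k^2-\omega^2)^2.$$

Taking the convex combination gives a contradiction.

Conversely, let $H_i=L_gI$. The two characteristic roots for $\lambda=-\beta_W$ have product $\beta_W^2+\ell\beta_W$, which exceeds $1$ above the threshold. ∎

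## IV. Numerical Examples

The following table evaluates the bounds on $\alpha L_g$ in the worst case $\beta_W=\sigma_W$. Its entries come from the formulas above, not from simulation. Condition (1) is evaluated at its most favorable value, $\mu=nL_g$.

| $\sigma_W$ | Condition (1) | Theorem III.9, (B\*) | Theorem III.7, (B) | Theorem III.10, quadratics |
|---|---|---|---|---|
| 0.59 | 0.178 | 0.624 | 0.708 | not covered |
| 0.90 | 0.0477 | 0.0383 | 0.173 | 0.211 |
| 0.99 | 0.00498 | 0.000398 | 0.0173 | 0.0201 |

The tracking experiment in [1] has $\sigma_W=0.59$ and succeeds with $\alpha L_g=\frac12$, well outside (1). The first row shows that this step size is safe for every network with that mixing rate and for all admissible losses.

Two further examples show that the linear law needs both local convexity and a common step size. They use four agents with scalar decisions and

$$W=W'\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}+(1-\sigma)\Pi,\qquad W'=\begin{pmatrix}\sigma-b&b\\b&\sigma-b\end{pmatrix},\qquad 0\le b<\frac\sigma2.$$

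Here $\sigma_W=\sigma$. On vectors of the form $v\otimes(1,-1)$, the matrix $W$ acts as $-W'$.

**Nonconvex local losses.** Take $b=0$, $f_1=f_2=-L_gx^2/4$ and $f_3=f_4=L_gx^2/2$, so that $\mu=L_g$. The direction $(1,-1,0,0)$ has characteristic polynomial $(z+\sigma)^2+\frac{\ell\sigma}2(z-1)$. It has a root below $-1$ once $\ell>(1-\sigma)^2/\sigma$. For $\sigma$ near $1$, this happens inside the range (1).

**Unequal step sizes.** Fix any $m>1$. Agents 1 and 2 have step size $\alpha$ and zero loss. Agents 3 and 4 have step size $\alpha/m$ and loss $L_gx^2/2$. Choose

$$0<\eta<\frac{1+m}{2\sqrt m}-1,\qquad b=\frac{1-\sigma}\eta,\qquad\ell=\frac{(m^2-1)b^2}2.$$

Let $B=\operatorname{diag}(1,m)$. On the vectors $v\otimes(1,-1)$, the pair $x_t=-z^tW'v$, $\alpha y_t=-z^tB(zI+W')v$ solves the updates if

$$\big[(zI+W')B(zI+W')+(1-z)\operatorname{diag}(0,\ell)W'\big]v=0.$$

Linear terms with zero sum supply the initialization, as before.

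Put $-z=\sigma-b+br$ and divide the matrix by $b^2$. As $\sigma\to1$, its determinant converges coefficientwise to $m(r^2+m)^2-(1+m)^2r^2$. This polynomial has a root with real part $(1+m)/(2\sqrt m)$. Since $-z=1+b(r-1-\eta)$, there is a root with $|z|>1$ for $\sigma$ near $1$. Thus any fixed ratio $m>1$ between step sizes permits divergence at $\alpha L_g=O((1-\sigma)^2)$.

## V. CONCLUSIONS

We determined how large a common step size online gradient tracking can use. Under the sup-norm gradient path-length, the step size can be linear in the spectral gap, and the best constant is $\frac{1024}{593}$. Beyond it, convex losses can produce cycles even though every fixed quadratic problem is still solved. Under the path-length at the optimizers, the exact threshold is $\ell^*(\beta_W)$, which is quadratic in the gap.

Both restrictions come from negative eigenvalues. Agents who are free to replace $W$ by $(I+W)/2$ may use any $\alpha<2/L_g$. Our extremal cycles are high-dimensional, and we have not determined the best constant for a fixed dimension, which lies between $\frac{1024}{593}$ and $2$.
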